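# How Many Design Points Does Contextual Selection Need? Sharp Exponents for Lipschitz Means and Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and contextual selection simulates $p$ decisions off-line at $m$ covariate values and classifies a new covariate online. We ask how fast $m$ must grow with the covariate dimension $q$ if the selected decision is to be within $\delta$ of the best with probability $1-\alpha\ge 3/4$. We assume standard normal covariates, $\lambda$-Lipschitz means, and bounded output variances, with all parameters except $q$ fixed. Let $\kappa=(h\lambda/\delta)^2$, where $h$ is an extremal constant depending only on $p$ and $\alpha$; for two decisions it is twice the upper $\alpha$ normal quantile. If $\kappa>1$ is not an integer, the smallest design chosen in advance has size $\Theta(q^{\lfloor\kappa\rfloor})$. Sequential sampling cannot reduce the number of replications below this order, and a random design with a suitable classifier attains it. Nearest neighbor classification needs exponentially many points under every design chosen in advance. The upper bound rests on a new regularity lemma for Lipschitz functions. Its constants are not explicit, and we do not claim computational efficiency.

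**Keywords:** simulation • ranking and selection • experiment design • lower bounds • Gaussian concentration

## 1. Introduction

A simulation model can support a real-time decision even when it is too slow to run in real time. The analyst experiments in advance over a range of contexts, or covariates, and consults the results once the actual context is known. The cost of this strategy depends on how many contexts must be simulated, which becomes a serious concern when the covariate has many components.

Keslin et al. (2025) propose ranking and contextual selection (R&CS) for this setting. It applies a ranking-and-selection (R&S) procedure at each design point and gives a new covariate the decision of its nearest neighbor (NN). Their Theorem 1 shows that, for Lipschitz means, a sufficiently fine covering of a compact covariate space delivers a prespecified optimality gap. They observe that this design is typically much larger than needed, and they turn to random designs whose gap is assessed afterward. They also raise the question of what systematic placement of design points can gain. Dimension is a visible issue in their example, where 136 covariates are reduced to at most eight.

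We determine how far the covering design can be reduced when the guarantee is averaged over a Gaussian covariate. Recall that classical R&S requires about $(h\sigma/\delta)^2$ replications per decision, for a constant $h$ and output variance $\sigma^2$ (Bechhofer 1954). An expression of the same form, with the Lipschitz constant in place of $\sigma$, turns out to be the *exponent of the dimension*. With $h$ defined in (3) below, the optimal design size is

$$
\Theta\big(q^{\lfloor\kappa\rfloor}\big),\qquad \kappa=(h\lambda/\delta)^2, \tag{1}
$$

whenever $\kappa>1$ is not an integer. This is our main contribution. The upper bound uses independent and identically distributed (i.i.d.) design points, so systematic designs gain at most a constant factor.

Our second contribution concerns which methods can attain (1). NN cannot: it needs $e^{cq}$ design points whenever $\kappa>1$. For two decisions, the loss is due entirely to the classifier, because the R&CS database itself suffices for (1) when the R&S procedure is accurate enough. Polynomial metamodels of degree $\lfloor\kappa\rfloor$ do not suffice in general. For two decisions, large $\kappa$, and small $\alpha$, their degree must be at least of order $\kappa\log(1/\alpha)$.

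Section 2 gives the setting and reviews earlier work. Section 3 describes the procedure, and Section 4 establishes the bounds. Section 5 illustrates the exponents, and Section 6 discusses limitations. The longer proofs appear in the Electronic Companion, which follows the references.

## 2. Background

There are $p\ge2$ decisions with mean performances $\mu(x)=(\mu_1(x),\dots,\mu_p(x))$ at covariate $x\in\mathbb R^q$. For $y\in\mathbb R^p$, let $\Delta_j(y)=\max_i y_i-y_j$, so that $\Delta_j(\mu(x))$ is the optimality gap of decision $j$. Note that $|\Delta_j(y)-\Delta_j(y')|\le2\|y-y'\|_\infty$.

We write $|\cdot|$ for the Euclidean norm and $\gamma_r$ for the standard normal law on $\mathbb R^r$. The normal tail function is $\bar\Phi$, and $z_u=\bar\Phi^{-1}(u)$. Let $\mathrm{Lip}_r(L)$ be the set of maps $\mathbb R^r\to\mathbb R^p$ each of whose components is $L$-Lipschitz.

**Assumption 1 (Covariates).** *The online covariate $X$ has law $\gamma_q$ and is independent of the experiment.*

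**Assumption 2 (Lipschitz Means).** *$\mu\in\mathrm{Lip}_q(\lambda)$.*

**Assumption 3 (Outputs).** *Replications are independent. Those of decision $j$ at $x$ are identically distributed with mean $\mu_j(x)$ and variance at most $\sigma^2$.*

These assumptions hold throughout. The parameters $p$, $\lambda,\sigma,\delta>0$, and $0<\alpha\le1/4$ are known and fixed. Constants may depend on them but never on $q$.

For a classifier $J:\mathbb R^q\to\{1,\dots,p\}$, the probability of bad selection is

$$
\mathrm{PBS}(J)=\Pr\{\Delta_{J(X)}(\mu(X))>\delta\}.
$$

A procedure returning $\hat J$ is *valid* if $\mathrm E[\mathrm{PBS}(\hat J)]\le\alpha$ for every problem satisfying Assumptions 1–3. This is the expected probability of good selection guarantee that Shen et al. (2021) obtain for linear means. A design is *preselected* if it is chosen, deterministically or randomly, before any output is seen.

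The design in Theorem 1 of Keslin et al. (2025) gives a stronger, pointwise guarantee by using balls of radius less than $\delta/(2\lambda)$. By volume, covering even a ball of radius $\sqrt q$ in this way takes at least $(2\lambda\sqrt q/\delta)^q$ points. Distribution-free bounds for Lipschitz classifiers likewise depend on covering numbers (von Luxburg and Bousquet 2004, Gottlieb et al. 2014).

The closest earlier work is Bizeul and Klartag (2025). They show that Lipschitz functions on Gaussian space can be learned to fixed mean-square accuracy from polynomially many samples, and they determine the exponent of the metric entropy up to a constant factor. Their estimators use the classical fact that an $L$-Lipschitz function $f$ and its projection $f_k$ onto polynomials of degree at most $k$ satisfy

$$
\mathrm E\big[(f(X)-f_k(X))^2\big]\le L^2/(k+1). \tag{2}
$$

For two decisions, (2) and Chebyshev's inequality lead to the exponent $\lfloor4\lambda^2/(\alpha\delta^2)\rfloor$. We replace $1/\alpha$ by $z_\alpha^2\le2\log(1/\alpha)$ and prove a matching lower bound away from integer values of $\kappa$. Theorem 5 shows that a sharper analysis of polynomial approximation could not give this exponent in general. Integer steps in the exponent are also known for kernel regression under squared loss (Ghorbani et al. 2021).

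Our upper bound builds on the decomposition of Gaussian polynomials into nearly normal pieces, due to De and Servedio (2014) and developed further by Herry et al. (2024). The new step is to carry a Lipschitz condition through this decomposition and obtain a smaller Lipschitz constant in the high-degree pieces.

## 3. Classification Procedure

Fix an integer $D\ge0$. An *$s$-partition* is the partition of $\mathbb R^q$ generated by sets $\{P_1>0\},\dots,\{P_s>0\}$, where the $P_i$ are polynomials of degree at most $D$. Let $\mathcal C_s$ be the set of classifiers that are constant on the cells of some $s$-partition. These classes increase with $s$.

Figure 1 gives two versions of the procedure. The first records all apparently good decisions at each design point. The second records one decision, exactly as R&CS does. The tuning constants are specified in Section 4.3 and do not depend on $q$.

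**Figure 1.** Off-line Setup and Online Classification

> **Design.** Draw $X_1,\dots,X_m$ i.i.d. from $\gamma_q$.
>
> **Subset version.**
> 1. Take $n_0$ replications of each decision at each $X_i$, giving a vector of sample means $\bar Y(X_i)$.
> 2. Record $S_i=\{j:\Delta_j(\bar Y(X_i))\le\delta-\tau\}$.
> 3. Choose $\hat J\in\mathcal C_s$ to minimize the number of $i$ with $\hat J(X_i)\notin S_i$.
>
> **Single-label version.**
> 1. Run an R&S procedure independently at each $X_i$ and record its selection $R(X_i)$.
> 2. Choose $(\hat l,\hat J)$ to minimize $m^{-1}\#\{i:J(X_i)\ne R(X_i)\}+\zeta l$ over $0\le l\le\lfloor1/\zeta\rfloor+1$ and $J\in\mathcal C_{s_l}$.
>
> **Online.** Observe $X$ and return $\hat J(X)$.

Unlike the cells of an NN classifier, these cells are learned from the simulation output. Section 4 answers three questions.

- Could a different design or method use fewer points? Theorems 1 and 3 give matching orders for noninteger $\kappa>1$.
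- Must the cells be learned? Theorem 2 shows that fixing them in advance has exponential cost when $\kappa>1$.
- Are single labels, or polynomial metamodels, enough? Theorems 4 and 5 address these alternatives.

## 4. Supporting Theory

We use three standard facts; see Boucheron et al. (2013).

**Isoperimetry.** If $Z\sim\gamma_r$, $f$ is $L$-Lipschitz, and $\Pr\{f(Z)\le a\}\ge u$, then $\Pr\{f(Z)>a+b\}\le\bar\Phi(b/L-z_u)$ for $b\ge0$. Also, $f(Z)-\mathrm Ef(Z)$ is sub-Gaussian with variance factor $L^2$.

**Transportation.** If $Z\sim\gamma_r$ and $\mathcal T$ is jointly distributed with $Z$, one can construct $Z'\sim\gamma_r$, independent of $\mathcal T$, with $\mathrm E|Z-Z'|^2\le2I(Z;\mathcal T)$. Here $I$ is mutual information. This is the inequality of Talagrand (1996), applied to the conditional law of $Z$.

**Uniform convergence.** If a class of events has at most $N_m$ traces on any $m$ points, then the expected largest absolute difference between its probabilities and their i.i.d. empirical frequencies is at most $2\sqrt{2\log(2N_m)/m}$.

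### 4.1. A Critical Constant

With $Z\sim\gamma_r$, define

$$
\beta(t)=\sup_{r\ge1}\ \sup_{\phi\in\mathrm{Lip}_r(1)}\ \min_j\Pr\{\Delta_j(\phi(Z))>t\},
\qquad h=\inf\{t>0:\beta(t)\le\alpha\}. \tag{3}
$$

Thus $h\lambda$ is the tolerance above which some static decision, ignoring the covariate, is always adequate. As before, $\kappa=(h\lambda/\delta)^2$.

**Lemma 1.** *We have $\beta(t)>\alpha$ for $0<t<h$ and $\beta(t)<\alpha$ for $t>h$. Moreover,*

$$
\max\{2z_\alpha,\,z_{1/p}\}\le h\le\min\Big\{2(z_\alpha+z_{1/p}),\ \sqrt{2\log p}+2\sqrt{2\log(1/\alpha)}\Big\}.
$$

*In particular, $h=2z_\alpha$ when $p=2$, and $h\sim\sqrt{2\log p}$ as $p\to\infty$ with $\alpha$ fixed.*

**Proof.** Each $\Delta_j\circ\phi$ is 2-Lipschitz. Some $j$ has $\Pr\{\Delta_j(\phi(Z))=0\}\ge1/p$, so isoperimetry gives the first upper bound. If $j$ maximizes $\mathrm E\phi_j(Z)$, then $\mathrm E\Delta_j(\phi(Z))\le\sqrt{2\log p}$, and the sub-Gaussian tail bound gives the second.

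The map $\phi(z)=(z,-z,\dots,-z)$ shows that $\beta(t)\ge\bar\Phi(t/2)$, so $h\ge2z_\alpha$. For $0<t<z_{1/p}$, the identity map on $\mathbb R^p$ gives

$$
\beta(t)\ge\Pr\Big\{\max_{i<p}Z_i>t,\ Z_p\le0\Big\}>\tfrac12\big[1-(1-1/p)^{p-1}\big]\ge\tfrac14\ge\alpha .
$$

The claim for $t<h$ is the definition of $h$. For $t>h$, choose $t_0<t$ with $\beta(t_0)\le\alpha$. Isoperimetry gives $\beta(t)\le\bar\Phi(z_\alpha+(t-t_0)/2)<\alpha$. □

### 4.2. Lower Bounds

Both lower bounds hide a problem with no adequate static decision inside a high-dimensional covariate.

**Lemma 2.** *Let $L>\delta/h$. There are $r\ge1$, a bounded $\psi\in\mathrm{Lip}_r(L)$, and $\eta,K>0$ such that*

$$
\Pr\{\Delta_J(\psi(V))>\delta\}\ge\alpha+\eta-K\,\mathrm E|V-Z|
$$

*for all jointly distributed $V\in\mathbb R^r$, $J\in\{1,\dots,p\}$, and $Z\sim\gamma_r$ with $Z$ independent of $J$.*

**Proof.** Choose $\epsilon>0$ with $(\delta+\epsilon)/L<h$. By Lemma 1, some $\psi\in\mathrm{Lip}_r(L)$ has $\min_j\Pr\{\Delta_j(\psi(Z))>\delta+\epsilon\}>\alpha$. This remains true after truncating its components at a large level. Call the resulting minimum $\alpha+\eta$.

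The function $\ell_j(z)=\min\{1,(\Delta_j(\psi(z))-\delta)_+/\epsilon\}$ is $K$-Lipschitz with $K=2L/\epsilon$. The probability in the statement is at least $\mathrm E\ell_J(V)\ge\mathrm E\ell_J(Z)-K\mathrm E|V-Z|$. By independence, $\mathrm E\ell_J(Z)\ge\alpha+\eta$. □

**Theorem 1.** *Let $D$ be an integer with $1\le D<\kappa$. There is $c>0$ such that the following hold for all sufficiently large $q$.*

i. *A valid procedure with a preselected design has $m\ge cq^D$, even if it observes $\mu$ exactly at every design point.*

ii. *A valid procedure that chooses decisions and covariates sequentially uses at least $cq^D$ replications in expectation on some problem, even if all outputs are normal with variance $\sigma^2$.*

The proof is in EC.1. It composes $\psi$ with a random polynomial map of degree $D$. This map has order $q^D$ unknown coefficients, yet it stretches short distances by at most about $\sqrt D$ near most points.

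**Theorem 2.** *Let $\kappa>1$. Suppose a valid procedure returns a classifier that is constant on each of $M$ cells, with the partition chosen before any output is seen. Then $M\ge e^{cq}$ for some $c>0$ and all sufficiently large $q$.*

**Proof.** Apply Lemma 2 with $L=\lambda$. Let $U$ consist of the first $r$ rows of a uniformly random $q\times q$ orthogonal matrix, and set $\mu(x)=\psi(Ux)$. Then $\mu\in\mathrm{Lip}_q(\lambda)$.

Condition on the partition, and let $A$ be the cell containing $X$. Since $I(X;A)\le\log M$, transportation gives $X'\sim\gamma_q$, independent of $A$, with $\mathrm E|X-X'|^2\le2\log M$. We take $(X,X')$ independent of $(U,\hat J)$. Given $(U,\hat J,A)$, the vector $UX'$ has law $\gamma_r$, so it is independent of $\hat J(X)$. Also,

$$
\mathrm E|UX-UX'|^2=\frac rq\,\mathrm E|X-X'|^2\le\frac{2r\log M}{q}.
$$

Lemma 2 and validity now require $\eta\le K\sqrt{2r\log M/q}$. □

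For NN with a preselected design, $M\le m$. This holds for any metric and after any dimension reduction, provided neither uses simulation output. For a vote among $k$ neighbors, $M\le m^k$, so $m\ge e^{cq/k}$.

### 4.3. Attaining the Lower Bound

The following regularity lemma is the main tool. After boundedly many sign tests of degree $D$, the means are distributed almost as if their Lipschitz constant were $\lambda/\sqrt{D+1}$.

Let $\mathcal L_D$ be the set of laws of $\phi(Z)$, where $r\ge1$, $Z\sim\gamma_r$, and $\phi\in\mathrm{Lip}_r(\lambda/\sqrt{D+1})$.

**Lemma 3.** *For all integers $D,s\ge0$ and all $\epsilon>0$, there is $s'\ge s$ with the following property. For every $q$, every $\mu\in\mathrm{Lip}_q(\lambda)$, and every $s$-partition, there are a finer $s'$-partition and a random vector $\xi$, jointly distributed with $X$, such that*

i. $\mathrm E\|\mu(X)-\xi\|_\infty\le\epsilon$, *and*

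ii. *for each cell $A$ of the finer partition with $\gamma_q(A)>0$, the law of $\xi$ given $X\in A$ belongs to $\mathcal L_D$.*

The proof is in EC.2. We also need the cost of fitting $\mathcal C_s$.

**Lemma 4.** *Let $(X_i,S_i)$, $i\le m$, be i.i.d. copies of $(X,S)$, where $S\subseteq\{1,\dots,p\}$. Let $e(J)=\Pr\{J(X)\notin S\}$, and let $\hat e(J)$ be its empirical version. For all $D$, $s$, and $\epsilon>0$, there is $C$ such that $m\ge Cq^D$ implies $\mathrm E\sup_{J\in\mathcal C_s}|\hat e(J)-e(J)|\le\epsilon$.*

**Proof.** The sets $\{P>0\}$ have Vapnik–Chervonenkis (VC) dimension at most $v=\binom{q+D}{D}\le(D+1)q^D$. By Sauer's lemma, $\mathcal C_s$ labels $m\ge v$ points in at most $N_m=p^{2^s}(3m/v)^{sv}$ ways. Thus $\log(2N_m)/m\to0$ as $m/v\to\infty$, uniformly in $q$. Apply the uniform convergence bound. □

**Theorem 3.** *Let $D=\lfloor\kappa\rfloor$. There are $\tau,s,n_0,C$ such that the subset version is valid for every $q$ and every $m\ge Cq^D$.*

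**Proof.** Since $D+1>\kappa$, we can choose $\tau>0$ with $t=(\delta-3\tau)\sqrt{D+1}/\lambda>h$. By Lemma 1, $\beta(t)=\alpha-4\eta$ for some $\eta>0$.

Apply Lemma 3 to the trivial partition with $\epsilon=\tau\eta/2$, and let $s$ be the resulting number of polynomials. By (3), each cell $A$ has a decision $j_A$ with

$$
\Pr\{\Delta_{j_A}(\xi)>\delta-3\tau\mid X\in A\}\le\alpha-4\eta .
$$

These decisions define $J^\circ\in\mathcal C_s$. Markov's inequality gives $\Pr\{\|\mu(X)-\xi\|_\infty>\tau/2\}\le\eta$. Hence

$$
\Pr\{\Delta_{J^\circ(X)}(\mu(X))>\delta-2\tau\}\le\alpha-3\eta .
$$

Take $n_0\ge4p\sigma^2/(\tau^2\eta)$. By Chebyshev's inequality, $\Pr\{\|\bar Y(X)-\mu(X)\|_\infty>\tau/2\}\le\eta$. For the subsets in Figure 1, it follows that $e(J^\circ)\le\alpha-2\eta$ and that $\mathrm{PBS}(J)\le e(J)+\eta$ for every $J$. Finally, Lemma 4 with accuracy $\eta/2$ gives $\mathrm E\,e(\hat J)\le e(J^\circ)+\eta$. Therefore $\mathrm E[\mathrm{PBS}(\hat J)]\le\alpha$. □

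The subset version uses $pn_0m$ replications. Combining Theorems 1 and 3 gives the main result.

**Corollary 1.** *Suppose $\kappa>1$ is not an integer. As $q\to\infty$, the smallest preselected design of a valid procedure has size $\Theta(q^{\lfloor\kappa\rfloor})$. The smallest worst-case expected number of replications, over all valid sequential procedures, has the same order.*

We next return to the original database, which holds one selection per design point.

**Assumption 4 (Good Selection).** *For some $0\le\delta_R<\delta$ and $0\le\alpha_R<1/p$, the R&S procedure satisfies $\Pr\{\Delta_{R(x)}(\mu(x))\le\delta_R\}\ge1-\alpha_R$ at every $x$.*

**Theorem 4.** *Let $D=\lfloor\kappa_R\rfloor$, where*

$$
\kappa_R=\left(\frac{2\lambda\,(z_\alpha+z_{1/p-\alpha_R})}{\delta-\delta_R}\right)^2 .
$$

*There are $\zeta$, $(s_l)$, and $C$ such that, under Assumptions 1, 2, and 4, the single-label version satisfies $\mathrm E[\mathrm{PBS}(\hat J)]\le\alpha$ for every $q$ and every $m\ge Cq^D$.*

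**Proof.** Since $D+1>\kappa_R$, there is $\tau\in(0,1)$ such that $u=1/p-\alpha_R-2\tau>0$ and

$$
\bar\Phi\left(\frac{(\delta-\delta_R-2\tau)\sqrt{D+1}}{2\lambda}-z_u\right)=\alpha-\eta
$$

for some $\eta>0$. Set $\zeta=\eta\tau/5$ and $s_0=0$. Let $s_{l+1}$ be the number that Lemma 3 provides for $s=s_l$ and $\epsilon=\tau\zeta/2$. Write $e(J)=\Pr\{J(X)\ne R(X)\}$ and $e_l=\inf_{J\in\mathcal C_{s_l}}e(J)$.

Fix $J\in\mathcal C_{s_l}$ and refine its partition by Lemma 3. On each new cell $A$, the classifier has a constant value $j_A$. The event $F=\{\|\mu(X)-\xi\|_\infty>\tau/2\}$ has probability at most $\zeta$. Call $A$ *typical* if

$$
\Pr\{R(X)=j_A\mid X\in A\}\ge1/p-\tau
\quad\text{and}\quad
\Pr\{F\mid X\in A\}\le\tau .
$$

On a cell violating the first condition, switching to the most probable label lowers the conditional error by at least $\tau$. Such cells therefore have total probability at most $(e(J)-e_{l+1})/\tau$. Cells violating the second condition have total probability at most $\zeta/\tau$.

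On a typical cell, Assumption 4 gives $\Pr\{\Delta_{j_A}(\xi)\le\delta_R+\tau\mid X\in A\}\ge u$. Isoperimetry, with Lipschitz constant $2\lambda/\sqrt{D+1}$, then gives $\Pr\{\Delta_{j_A}(\xi)>\delta-\tau\mid X\in A\}\le\alpha-\eta$. Consequently,

$$
\mathrm{PBS}(J)\le\alpha-\eta+\zeta+\frac{\zeta+e(J)-e_{l+1}}{\tau}. \tag{4}
$$

Let $l^*=\lfloor1/\zeta\rfloor+1$. Because $\zeta l^*>1$, the minimizer in Figure 1 has $\hat l<l^*$. Comparing it with level $\hat l+1$ yields

$$
e(\hat J)-e_{\hat l+1}\le\zeta+2\sup_{J\in\mathcal C_{s_{l^*}}}|\hat e(J)-e(J)| .
$$

By Lemma 4, the right side has expectation at most $3\zeta$ when $m\ge Cq^D$. Thus (4) gives $\mathrm E[\mathrm{PBS}(\hat J)]\le\alpha-\eta+5\zeta/\tau=\alpha$. □

Selecting a level at which further complexity gains little is a familiar regularity argument; Błasiok et al. (2024) use it for multicalibration.

For sufficiently small $\delta_R$ and $\alpha_R$, Lemma 1 shows that the exponent in Theorem 4 equals $\lfloor\kappa\rfloor$ when $p=2$ and is at most $9\kappa$ for every $p$.

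### 4.4. Polynomial Metamodels

The order $q^D$ suggests fitting a polynomial of degree $D$ to each mean and selecting the largest fitted value. This can fail even with unlimited data.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Suppose $p=2$, $\alpha\le0.01$, $\kappa\ge C$, and $q\ge\kappa\log(1/\alpha)$. Then there is $\mu\in\mathrm{Lip}_q(\lambda)$ such that, for all polynomials $\hat\mu_1,\hat\mu_2$ of degree at most $c\kappa\log(1/\alpha)$, the classifier that selects decision 2 exactly when $\hat\mu_2>\hat\mu_1$ has $\mathrm{PBS}>\alpha$.*

The proof is in EC.3. As $\alpha\to0$ with $\kappa\ge C$, the degree required by such a metamodel exceeds the optimal exponent by an unbounded factor.

## 5. Illustration

Table 1 evaluates the formulas for two decisions and $\alpha=0.05$, where $h\approx3.29$. The third column is the exponent obtained from (2) and Chebyshev's inequality. The entries are theoretical orders as $q\to\infty$, not experimental results.

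**Table 1.** Size of a Preselected Design for $p=2$ and $\alpha=0.05$

| $\delta/\lambda$ | $\kappa$ | Exponent from (2) | Optimal size | Size for NN |
|---|---|---|---|---|
| 3 | 1.20 | 8 | $\Theta(q)$ | at least $e^{cq}$ |
| 2 | 2.71 | 20 | $\Theta(q^2)$ | at least $e^{cq}$ |
| 1.5 | 4.81 | 35 | $\Theta(q^4)$ | at least $e^{cq}$ |
| 1 | 10.82 | 80 | $\Theta(q^{10})$ | at least $e^{cq}$ |

In every row, the 39 design points of Keslin et al. (2025) suffice to *report* a 95% bound on the optimality gap, given exact gaps at those points. The table gives the cost of *achieving* a gap chosen in advance. The number of decisions separates these tasks further. It does not affect the 39 points, whereas $\kappa\sim2(\lambda/\delta)^2\log p$ as $p\to\infty$.

## 6. Discussion

Our results support two choices made in R&CS. For Gaussian covariates, Lipschitz means, and noninteger $\kappa>1$, random designs are optimal in order, and so is treating the problem as classification with subsets as labels. The component that must change in high dimension is the NN rule.

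Replacing NN does not prevent a postexperiment assessment. By the exchangeability argument in Section 4.3.1 of Keslin et al. (2025), the largest true gap of $\hat J$ at $\lceil1/\alpha\rceil-1$ fresh covariates is a $1-\alpha$ bound for a future gap.

Theorems 3 and 4 extend to covariates $X=T(Z)$, where $Z\sim\gamma_q$ and $T$ is known, injective, and $L$-Lipschitz. One applies them to $\mu\circ T$, with $L\lambda$ in place of $\lambda$. This includes the uniform distribution on the unit cube, with $L=1/\sqrt{2\pi}$. We do not claim that the resulting exponents are sharp.

Several questions remain. When $\kappa$ is an integer, our upper and lower exponents differ by one. We have a closed form for $h$ only when $p=2$, and we do not know whether single labels attain the optimal exponent for $p\ge3$. Theorem 1 does not cover sequential designs with noiseless outputs. Finally, Lemma 3 is proved by compactness and gives no explicit constant, and the minimizations in Figure 1 may be computationally hard. The results identify the best possible growth rate; a practical procedure attaining it is still to be found.

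# Electronic Companion

## EC.1. Proof of Theorem 1

Random polynomials also underlie the entropy lower bound of Bizeul and Klartag (2025). Here we must make them Lipschitz while losing only a factor arbitrarily close to one.

Since $D<\kappa$, we can choose $\epsilon>0$ so that

$$
L=\frac{\lambda}{(1+2\epsilon)\sqrt D}>\frac\delta h .
$$

Take $r,\psi,\eta,K$ from Lemma 2, with $|\psi_j|\le B$ for all $j$.

**Step 1: A random polynomial map.** Let $k=\lfloor q/D\rfloor$ and $N=k^D$. Let $\mathcal B$ be the product of $D$ closed balls of radius $\sqrt k$ centered at the origin of $\mathbb R^k$. For an $r\times N$ matrix $W$ of independent standard normal entries, define

$$
G(u)=N^{-1/2}\,W(u^1\otimes\cdots\otimes u^D),\qquad u=(u^1,\dots,u^D)\in\mathcal B .
$$

Let $\Omega_W$ be the set of $u\in\mathcal B$ at which the Jacobian of $G$ has operator norm at most $(1+\epsilon)\sqrt D$.

For fixed $u$, the Jacobian with respect to one block is an $r\times k$ matrix of i.i.d. centered normal entries with variance at most $1/k$. A standard normal $r\times k$ matrix has norm exceeding $\sqrt k+\sqrt r+t$ with probability at most $e^{-t^2/2}$. The squared norm of the full Jacobian is at most the sum of the $D$ squared block norms. Hence, for large $k$,

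$$
\Pr\{u\notin\Omega_W\}\le De^{-\epsilon^2k/8}.
$$

Let $\mathcal E$ be the event that every row of $W$, viewed as a $D$-linear form, is bounded by $C_1\sqrt k$ on unit vectors. The unit sphere has a $1/(2D)$-net with at most $(1+4D)^k$ points, and the norm of a $D$-linear form is at most twice its maximum absolute value over tuples of net points. A union bound gives $\Pr(\mathcal E^c)\le2re^{-k}$ for a suitable $C_1$.

On $\mathcal E$, the second derivative of each component of $G$ in a direction $w$ is bounded throughout $\mathcal B$ by

$$
N^{-1/2}C_1\sqrt k\;k^{(D-2)/2}\sum_{b\ne b'}|w^b||w^{b'}|\le C_1D|w|^2/\sqrt k .
$$

Since $\mathcal B$ is convex, Taylor's theorem gives, for $u,u'\in\Omega_W$,

$$
|G(u)-G(u')|\le\Big((1+\epsilon)\sqrt D+C_2|u-u'|/\sqrt k\Big)|u-u'| .
$$

For large $k$, this implies $|\psi_j(G(u))-\psi_j(G(u'))|\le\lambda|u-u'|$ whenever $|u-u'|\le2B/\lambda$. For more distant pairs, the same inequality follows from $|\psi_j|\le B$. Thus, on $\mathcal E$, each $\psi_j\circ G$ is $\lambda$-Lipschitz on $\Omega_W$.

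**Step 2: The mean functions.** With $\inf\emptyset=\infty$, put

$$
f_j(u)=\min\Big\{B,\ \inf_{u'\in\Omega_W}\big[\psi_j(G(u'))+\lambda|u-u'|\big]\Big\}.
$$

For every $W$, this function is $\lambda$-Lipschitz and bounded by $B$ in absolute value. On $\mathcal E$, it agrees with $\psi_j\circ G$ on $\Omega_W$.

Split the first $kD$ coordinates of $x$ into blocks $x^1,\dots,x^D$. Let $\pi$ be the nearest-point projection onto the ball of radius $\sqrt k$, which is 1-Lipschitz. Define

$$
\mu^W(x)=f(\pi x^1,\dots,\pi x^D),\qquad v(x)=N^{-1/2}\,\pi x^1\otimes\cdots\otimes\pi x^D .
$$

Then $\mu^W\in\mathrm{Lip}_q(\lambda)$, and for every fixed $x$,

$$
\Pr\{\mu^W(x)\ne\psi(Wv(x))\}\le\rho_q:=De^{-\epsilon^2k/8}+2re^{-k}. \tag{EC.1}
$$

Rotation invariance and independence of the blocks give $\mathrm E[v(X)v(X)^\top]\preceq I_N/N$. Also, $|v(X)|\le1$ and $|v(X)|\to1$ in probability as $q\to\infty$.

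**Step 3: A coupling bound.** Suppose $W'$ has the law of $W$ and is independent of a classifier $\hat J$, and that $X$ is independent of $(W,W',\hat J)$. Then $Z=W'v(X)/|v(X)|$ has law $\gamma_r$ and is independent of $\hat J(X)$. Writing $\|\cdot\|_F$ for the Frobenius norm, we have

$$
\mathrm E|Wv(X)-Z|\le\sqrt{\mathrm E\|W-W'\|_F^2/N}+\sqrt r\,\mathrm E(1-|v(X)|).
$$

Lemma 2 and (EC.1) give, on average over the problems $\mu^W$,

$$
\mathrm E[\mathrm{PBS}(\hat J)]\ge\alpha+\eta-K\sqrt{\mathrm E\|W-W'\|_F^2/N}-o(1), \tag{EC.2}
$$

where the $o(1)$ term does not depend on the procedure.

**Step 4: Preselected designs.** We may assume $m\le N$. Condition on the design $x_1,\dots,x_m$ and on the procedure's internal randomness. Replace each observation $\mu^W(x_i)$ by $\psi(Wv(x_i))$. By (EC.1), this changes the returned classifier with probability at most $N\rho_q=o(1)$.

Let $\Pi$ be the orthogonal projection onto the span of the $v(x_i)$. The new classifier depends on $W$ only through $W\Pi$. For an independent copy $\widetilde W$ of $W$, set $W'=W(I_N-\Pi)+\widetilde W\Pi$. This matrix has the law of $W$, is independent of $W\Pi$, and satisfies $\mathrm E\|W-W'\|_F^2\le2rm$. Validity and (EC.2) force $K\sqrt{2rm/N}\ge\eta-o(1)$, which proves part i.

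**Step 5: Sequential procedures.** Suppose the expected number of replications is at most $T$ on every problem with normal outputs of variance $\sigma^2$. Let $\mathcal T$ be the record of the experiment, including internal randomness. Let $\mathbb P_W$ be its law under $\mu^W$ and $\mathbb P_0$ its law under zero means. Each replication contributes at most $B^2/(2\sigma^2)$ to the Kullback–Leibler divergence, so the chain rule gives

$$
I(W;\mathcal T)\le\mathrm E\,\mathrm{KL}(\mathbb P_W\|\mathbb P_0)\le TB^2/(2\sigma^2).
$$

Transportation supplies $W'$, independent of $\mathcal T$, with $\mathrm E\|W-W'\|_F^2\le TB^2/\sigma^2$. Now (EC.2) forces $T\ge cN$, which proves part ii. □

## EC.2. Proof of Lemma 3

Let $\mathcal H_d$ be the span of the Hermite polynomials of total degree $d$. Write $\|\cdot\|_2$ for the $L^2$ norm and $\Gamma(F,G)=\langle\nabla F,\nabla G\rangle$. We use the following facts (Nourdin and Peccati 2012, chapter 2).

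- A polynomial of degree at most $d$ satisfies $\|F\|_4\le3^{d/2}\|F\|_2$.
- If $G\in\mathcal H_d$, then $\langle x,\nabla G\rangle-\operatorname{div}\nabla G=dG$. Hence $d\,\mathrm E[GF]=\mathrm E\Gamma(G,F)$ for smooth $F$ such that $F$ and $\nabla F$ have polynomial growth.
- Each element of $\mathcal H_d$ is $I_d(g)$ for a symmetric $d$-tensor $g$, and $\mathrm E[I_d(g)I_d(f)]=d!\langle g,f\rangle$. With $\tilde\otimes_l$ denoting symmetrized contraction of $l$ indices,

$$
I_d(g)I_e(f)=\sum_{l=0}^{\min(d,e)}l!\binom dl\binom el I_{d+e-2l}(g\tilde\otimes_lf).
$$

The expansion of $\Gamma(I_d(g),I_e(f))$ is the same sum with its $l$th term multiplied by $l$. This follows by applying the product formula to the partial derivatives.

For $G=I_d(g)$, let $\omega(G)$ be the maximum of $\mathrm E[GFF']$ over $1\le l<d$ and unit vectors $F\in\mathcal H_l$, $F'\in\mathcal H_{d-l}$. Set $\omega(G)=0$ when $d=1$. The product formula gives

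$$
\mathrm E[G\,I_l(u)I_{d-l}(v)]=d!\langle g,u\otimes v\rangle .
$$

Therefore $g$, viewed as a matrix with $l$ row indices and $d-l$ column indices, has operator norm at most $\omega(G)$. It follows that $\|g\tilde\otimes_lf\|\le\omega(G)\|f\|$ for $1\le l<d$. When $e\le d$, the only other possible term in the expansion of $\Gamma$ is the constant term with $l=e=d$. Thus every polynomial $F$ of degree at most $d$ satisfies

$$
\big\|\Gamma(G,F)-d\,\mathrm E[GF]\big\|_2\le C_d\,\omega(G)\|F\|_2 , \tag{EC.3}
$$

where $C_d$ does not depend on the dimension.

The next lemma is a qualitative form of the decompositions of De and Servedio (2014) and Herry et al. (2024). We include a proof of the form we need.

**Lemma EC.1.** *Let $F^n_1,\dots,F^n_p$ be $L^2$-bounded sequences of polynomials of degree at most $k$ on $\mathbb R^{q_n}$, and let $\theta>0$. There are integers $d_1,\dots,d_r\ge1$, fixed polynomials $Q_1,\dots,Q_p$ on $\mathbb R^r$, and $L^2$-bounded sequences $G^n_a\in\mathcal H_{d_a}$ such that, along a subsequence,*

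a. $\limsup\|F_j^n-Q_j(G^n)\|_2\le\theta$ *for each $j$;*

b. $\Gamma(G^n_a,G^n_b)\to d_a\mathbf 1\{a=b\}$ *in $L^2$; and*

c. $\Gamma(G^n_a,P^n)\to0$ *in $L^2$ for every $L^2$-bounded sequence of polynomials $P^n$ of degree less than $d_a$.*

**Proof.** Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $\mathcal K_d$ consist of the $L^2$-bounded sequences of polynomials of degree at most $d$, with inner product $\lim_{\mathcal U}\mathrm E[F^nH^n]$, modulo sequences of norm zero. This ultraproduct is a Hilbert space (Heinrich 1980), and $\mathcal K_0=\mathbb R$. By the $L^4$ bound, multiplication is a continuous bilinear map $\mathcal K_l\times\mathcal K_{l'}\to\mathcal K_{l+l'}$.

For $d\ge1$, let $\mathcal V_d$ be the orthogonal complement in $\mathcal K_d$ of the span of $\mathcal K_{d-1}$ and all products $\mathcal K_l\cdot\mathcal K_{d-l}$ with $1\le l<d$. An element of $\mathcal V_d$ has a representative with $G^n\in\mathcal H_d$, because it is orthogonal to $\mathcal K_{d-1}$. Testing it, for each $l$, against the maximizing products in the definition of $\omega$ shows that $\lim_{\mathcal U}\omega(G^n)=0$.

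Give elements of $\mathcal V_l$ weight $l$. Polynomials of weighted degree at most $d$ in elements of $\mathcal V_1,\dots,\mathcal V_d$ are dense in $\mathcal K_d$. Indeed, $\mathcal V_d$, $\mathcal K_{d-1}$, and the products together span a dense subspace, so the claim follows by induction and continuity of multiplication.

Approximate each $F_j$ within $\theta$ by such a polynomial. Only finitely many elements of the spaces $\mathcal V_d$ occur, and these spaces are mutually orthogonal. By Gram–Schmidt within each space, we may take the elements to be orthonormal; call them $G_1,\dots,G_r$.

The finitely many numerical sequences $\|F_j^n-Q_j(G^n)\|_2$, $\mathrm E[G_a^nG_b^n]$, and $\omega(G_a^n)$ converge to their $\mathcal U$-limits along a common subsequence. This gives part a, and (EC.3) gives parts b and c. □

**Proof of Lemma 3.** Suppose the lemma fails for some $D,s,\epsilon$. Then, for each $n\ge s$, there are $q_n$, a map $\mu^n\in\mathrm{Lip}_{q_n}(\lambda)$, and polynomials $P^n=(P^n_1,\dots,P^n_s)$ whose partition has no suitable refinement by an $n$-partition.

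Because $\mathcal L_D$ is closed under translation, we may center $\mu^n$. Then $\|\mu^n_j\|_2\le\lambda$ by (2). We may also assume $\|P_i^n\|_2=1$, replacing any zero polynomial by $-1$.

Set $\theta=\epsilon/(p+2)$. Apply (2) with $k$ large enough for $L^2$ error $\theta/2$, and then apply Lemma EC.1 with accuracy $\theta/2$. We obtain $G^n$ satisfying parts b and c, together with

$$
\limsup\|\mu^n_j-Q_j(G^n)\|_2\le\theta .
$$

Regard all these functions as random variables under $\gamma_{q_n}$. By tightness, pass to a further subsequence along which $(P^n,G^n,\mu^n)$ converges in law to some $(U,Z,M)$. Fatou's lemma gives $\|M_j-Q_j(Z)\|_2\le\theta$. Split $Z=(Z^{\rm lo},Z^{\rm hi})$ according to whether $d_a\le D$ or $d_a>D$.

**Step 1: The limit law.** We use the characteristic function argument of Nualart and Ortiz-Latorre (2008). Let

$$
e_n=\exp\big(i\langle u,P^n\rangle+i\langle t,G^n\rangle\big),
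$$

and let $\chi(u,t)=\lim\mathrm Ee_n$ be the characteristic function of $(U,Z)$. Integration by parts gives

$$
\mathrm E[G^n_ae_n]=\frac{i}{d_a}\,\mathrm E\Big[e_n\Big(\sum_lu_l\Gamma(G^n_a,P^n_l)+\sum_bt_b\Gamma(G^n_a,G^n_b)\Big)\Big].
$$

The variables $G_a^n$ are uniformly integrable. Parts b and c therefore imply

$$
\partial\chi/\partial t_a=-t_a\chi\qquad\text{whenever }u=0\text{ or }d_a>D .
$$

The case $u=0$ shows that $Z\sim\gamma_r$. The case $d_a>D$ shows that $Z^{\rm hi}$ is independent of $(U,Z^{\rm lo})$.

For $D\ge1$, the inequality of Carbery and Wright (2001) states that $\Pr\{|P|<\tau\}\le CD\tau^{1/D}$ for every polynomial of degree at most $D$ with $\|P\|_2=1$, where $C$ is absolute. Hence every coordinate of $U$ is almost surely nonzero. This is immediate when $D=0$.

**Step 2: The limit inherits a stronger Lipschitz condition.** Let $\phi_j(z)=\mathrm E[M_j\mid Z=z]$. Conditional expectation minimizes squared error, so $\|M_j-\phi_j(Z)\|_2\le\theta$.

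For a smooth, compactly supported $v:\mathbb R^r\to\mathbb R^r$, define the vector field

$$
w_n=\sum_ad_a^{-1/2}\,v_a(G^n)\,\nabla G^n_a .
$$

By part b, $|w_n|^2-|v(G^n)|^2\to0$ in $L^2$, so $\mathrm E|w_n|\to\mathrm E|v(Z)|$. Part b and the eigenvalue identity for $\mathcal H_{d_a}$ also give

$$
\langle x,w_n\rangle-\operatorname{div}w_n=\sum_a\sqrt{d_a}\,\big[G^n_av_a(G^n)-\partial_av_a(G^n)\big]+o_{L^2}(1).
$$

Gaussian integration by parts and the Lipschitz condition yield

$$
\mathrm E\big[\mu^n_j\,(\langle X,w_n\rangle-\operatorname{div}w_n)\big]=\mathrm E\langle\nabla\mu_j^n,w_n\rangle\le\lambda\,\mathrm E|w_n| .
$$

Passing to the limit, using uniform integrability of $\mu_j^n$, we obtain

$$
\int\phi_j\sum_a\sqrt{d_a}\,(z_av_a-\partial_av_a)\,d\gamma_r\le\lambda\int|v|\,d\gamma_r .
$$

Let $\tilde v$ be $v$ multiplied by the normal density. The inequality becomes

$$
-\int\phi_j\sum_a\sqrt{d_a}\,\partial_a\tilde v_a\,dz\le\lambda\int|\tilde v|\,dz ,
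$$

and it holds for every smooth, compactly supported $\tilde v$. By duality, the vector of weak derivatives $(\sqrt{d_a}\,\partial_a\phi_j)_a$ is a function whose Euclidean norm is at most $\lambda$ almost everywhere. Thus $\phi_j$ has a version satisfying

$$
|\phi_j(z)-\phi_j(z')|\le\lambda\Big(\sum_a\frac{(z_a-z'_a)^2}{d_a}\Big)^{1/2}. \tag{EC.4}
$$

In particular, it is $\lambda$-Lipschitz in $z^{\rm lo}$ and $\lambda/\sqrt{D+1}$-Lipschitz in $z^{\rm hi}$.

**Step 3: The refined partition.** Cut the space of $z^{\rm lo}$ into finitely many boxes using coordinate thresholds. Choose the thresholds and one representative per box so that the representative $[Z^{\rm lo}]$ satisfies $\mathrm E|Z^{\rm lo}-[Z^{\rm lo}]|\le\theta/\lambda$. For $\xi^\infty=\phi([Z^{\rm lo}],Z^{\rm hi})$, we then have

$$
\mathrm E\|M-\xi^\infty\|_\infty\le(p+1)\theta<\epsilon . \tag{EC.5}
$$

Let $S$ record which coordinates of $U$ are positive and which box contains $Z^{\rm lo}$. By Step 1, $S$ is independent of $Z^{\rm hi}$. By (EC.4), the law $\Lambda_b$ of $\xi^\infty$ given $S=b$ belongs to $\mathcal L_D$. If $\Pr\{S=b\}=0$, let $\Lambda_b$ be the point mass at zero, which also belongs to $\mathcal L_D$.

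Define $S^n$ from $(P^n,G^n)$ in the same way. Its cells refine the given partition and are generated by a fixed number of polynomials of degree at most $D$. The boundaries have probability zero under the limit law, so $(S^n,\mu^n)$ converges in law to $(S,M)$.

Let $\mathcal W$ denote the Wasserstein-1 distance for $\|\cdot\|_\infty$. If $\Pr\{S=b\}>0$, the laws of $\mu^n$ given $S^n=b$ converge weakly and have bounded second moments. They therefore converge in $\mathcal W$ to the law of $M$ given $S=b$. If $\Pr\{S=b\}=0$, then $\mathrm E[\|\mu^n\|_\infty\mathbf 1\{S^n=b\}]\to0$ by the Cauchy–Schwarz inequality. With (EC.5), this gives

$$
\limsup_n\sum_b\Pr\{S^n=b\}\,\mathcal W\big(\mathrm{Law}(\mu^n\mid S^n=b),\Lambda_b\big)<\epsilon .
$$

Coupling optimally within each cell produces the required $\xi$ for all large $n$ in the subsequence. For such $n$, the partition is also an $n$-partition, which is a contradiction. □

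## EC.3. Proof of Theorem 5

Put $a=\log(1/\alpha)$, $t=\delta/\lambda$, and $n=\lfloor\kappa a/2048\rfloor$. Since $p=2$ and $z_\alpha^2\le2a$, we have $t^2=4z_\alpha^2/\kappa\le8a/\kappa$. Hence $t\sqrt n\le a/16$. Once $n\ge1$, we also have $t^2/n\le2^{15}/\kappa^2$. By taking $C$ large, we ensure that $t/\sqrt n\le1/800$ and that $n$ exceeds any required absolute constant. We first work in $\mathbb R^n$.

**Step 1: Many separated sets.** We use random ball carving, as in Charikar et al. (1998). Let $\rho=\sqrt n/2$, and draw centers $c_1,c_2,\dots$ independently and uniformly from the ball $B(0,2\sqrt n+\rho)$. Define

$$
A_i=B(c_i,\rho-2t)\setminus\bigcup_{l<i}B(c_l,\rho).
$$

These sets are at pairwise distance at least $2t$. If $|x|\le2\sqrt n$, the first center falling in $B(x,\rho)$ is uniform in that ball. Therefore

$$
\Pr\Big\{x\in\bigcup_iA_i\Big\}=(1-4t/\sqrt n)^n\ge e^{-8t\sqrt n}.
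$$

Such $x$ have Gaussian measure at least $3/4$. We can thus fix the centers and keep finitely many of the sets, with union $A$, so that

$$
\gamma_n(A)\ge\tfrac12e^{-8t\sqrt n}\ge\tfrac12\max\{\sqrt\alpha,\ e^{-n/100}\}.
$$

In particular, $\gamma_n(A)\ge5\alpha$.

The normal density is at most $(2\pi)^{-n/2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence $\gamma_n(A_i)\le(e/4)^{n/2}$. If $\nu$ is $\gamma_n$ conditioned on $A$, then $\max_i\nu(A_i)\le e^{-n/10}$ for large $n$.

**Step 2: Labels that no low-degree polynomial fits.** Label each $A_i$ independently with decision 1 or 2, with equal probabilities. A fixed classifier has expected error $1/2$ under $\nu$. By Hoeffding's inequality, its error is below $3/8$ with probability at most $\exp(-e^{n/10}/32)$.

Threshold classifiers of degree at most $k$ have VC dimension at most $v=\binom{n+k}{k}$. For a small absolute $c_1>0$ and $k=\lfloor c_1n\rfloor$, we have $v\le e^{n/20}$. By Haussler (1995), a class of VC dimension at most $v$ has an $L^1(\nu)$ cover of radius $1/8$ with at most $e(v+1)(16e)^v$ members. For large $n$, a union bound over this cover gives a labeling under which every threshold classifier of degree at most $k$ has error at least $1/4$.

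**Step 3: The means.** Set $f=\delta$ on the sets labeled 1 and $f=-\delta$ on those labeled 2. The separation makes $f$ a $\lambda$-Lipschitz function on $A$, so it extends to $\mathbb R^n$ with the same constant. Take $\mu=(f,-f)$. A wrong decision on $A$ has gap $2\delta$. Every classifier in Step 2 therefore has

$$
\mathrm{PBS}\ge\gamma_n(A)/4\ge5\alpha/4 .
$$

For $q>n$, let $\mu$ depend only on the first $n$ coordinates. Fixing the remaining coordinates does not increase the degree of a polynomial, so the same bound holds after averaging over them. Finally, $k\ge c\kappa\log(1/\alpha)$ for an absolute $c>0$. □
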